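# Bits and rounds for minimax response recovery under a global propensity tail

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of each observation an analyst must see in order to recover a treated causal response uniformly under weak overlap. The model is that of CausalSmith [2026]: Hölder smoothness $\beta>1$ on $[0,1]^d$, a covariate density bounded below, sub-Gaussian residuals, and a global propensity tail with exponent $\gamma>1$. With full data, the minimax expected supremum risk has order $n^{-\beta/(2\beta+D)}$, where $g=\gamma-1$ and $D=d+d/g$.

We let each of the $n$ units send $\log_2K$ bits in total, in reply to queries posed in $R$ rounds. For known model parameters and fixed $R$, the minimax risk has order

$$
\max\Big\{n^{-\frac{\beta}{2\beta+D}},\ \Big(\frac{\Lambda_n}{nK}\Big)^{\frac{\beta}{2\beta+2d}},\ (nK)^{-\beta/\tau_R}\Big\},
\qquad
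\tau_R=2d+\frac{2\beta+d/g}{1+g+\cdots+g^{R-1}},
$$

uniformly in $K\ge2$. Here $\Lambda_n=\log^2n$ if $\gamma=2$, and $\Lambda_n=\log n$ otherwise. Given enough rounds, one bit per unit therefore preserves the full-data rate if and only if $\gamma<2$. The number of rounds needed is unbounded in $d$, and each missing round costs a power of $n$. One round is optimal if the joint law of covariates and treatment is known. On compact exponent ranges inside $(1,2)$, a one-bit protocol also adapts to $\gamma$.

## 1 Introduction

This paper identifies how far the recovery guarantee of CausalSmith [2026] survives compression of the data. That guarantee concerns the conditional mean of the treated potential outcome when the propensity satisfies only $P\{e(X)\le t\}\le Ct^{\gamma-1}$. It gives the expected supremum rate $n^{-\beta/(2\beta+D)}$, with no logarithmic factor, and it cannot be improved as a function of $n$. It can be improved in what it requires of each unit. For $\gamma<2$, we obtain the same rate from one yes-or-no answer per unit. For $\gamma\ge2$, we prove that no bounded number of bits suffices.

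The threshold comes from the source's ordered-mass inequality. At mesh $h$, the cell with the $k$th smallest treated mass has mass at least of order $h^Dk^{1/(\gamma-1)}$. With full data, the weakest cell determines the rate. With one bit, a unit can in effect be asked about only one cell, so the costs of the cells add up. Their sum is dominated by the weakest cell exactly when $\sum_kk^{-1/(\gamma-1)}$ converges.

To exploit this, the analyst must first find the weak cells, and a global tail says nothing about their location. A round of queries separates the cells above some mass threshold from those below it. It learns almost nothing about the ordering of the latter. The tail permits nested sets of progressively weaker cells, and these must be uncovered one level per round.

Theorem 1 gives the resulting risk, up to constants, for every message length and every fixed number of rounds. For example, take $\beta=2$, $d=12$ and $\gamma=3/2$. The optimal one-bit risks with one, two and three rounds have orders

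$$n^{-1/26},\qquad n^{-3/64},\qquad n^{-1/20},$$

and the last is the full-data rate. The lower bounds allow shared randomness and repeated queries to the same unit. The attaining protocol queries each unit at most once.

Sections 2 and 3 cover earlier work and the model. Section 4 presents the protocol and the main theorem, and Section 5 varies what the analyst knows. After the discussion, the appendices develop the upper-bound and testing lemmas and then prove the main results.

## 2 Related work

The closest result is CausalSmith [2026, Theorem 1], the full-data guarantee above. We use its ordered-mass argument (its Lemma 3) and its idea of fitting polynomials with microcells treated equally. The tail model and the rate exponent appear in Dorn [2026]. There $\gamma=2$ separates finite from infinite semiparametric variance bounds for average effects. The same value is critical here, but for $\gamma<2$ it is compression that becomes free. Neither paper's regression result restricts communication.

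Communication-constrained function estimation is well developed in regular models. Zhu and Lafferty [2018] and Szabó and van Zanten [2020] treat machines that hold many observations. Barnes et al. [2020] obtain integrated-risk rates for density estimation with one observation per unit. Yuan et al. [2025] allow general local sample sizes and include regression. The power in the second term of our rate is the one familiar from the single-observation setting. Our Lemma 4 is a cellwise version of the information inequalities of Barnes et al. [2020] and Acharya et al. [2023].

Interaction is known to help in some estimation problems. Acharya et al. [2022] prove separations for sparse and block-sparse means. Butucea et al. [2023] find a polynomial gain from two stages for a locally private quadratic functional. Chen et al. [2021] estimate a discrete distribution coarsely and then allocate queries by the estimated masses, which is a direct antecedent of our last round. For a scalar mean, Lau and Scarlett [2026] show that one-bit estimation needs no interaction. We know of no earlier nonparametric estimation problem with an arbitrarily long hierarchy of exact rates indexed by communication rounds.

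Three further ideas are borrowed. Successive screening follows distilled sensing [Haupt et al., 2011]. Using a different reference law in each round follows lower bounds for batched bandits [Perchet et al., 2016; Gao et al., 2019]. The logarithmic cost of recovering many bits at once under adaptive queries is familiar from noisy computation [Feige et al., 1994].

## 3 Setup and assumptions

Constants in $\lesssim$ and $\asymp$ depend on the model parameters and, when it is finite, on the number of rounds. They never depend on $n$, $K$ or the law. All bounds are for $n$ larger than a constant of the same kind.

### 3.1 Sample and target

Unit $i\le n$ holds $Z_i=(X_i,A_i,Y_i)\in[0,1]^d\times\{0,1\}\times\mathbb R$. The triples are independent with law $P$. The propensity is $e(x)=P(A=1\mid X=x)$, and the target is $\mu(x)=\mathbb E[Y(1)\mid X=x]$. Fix $d\ge1$, $\beta>1$, $\gamma>1$, $B,L>0$, $C\ge1$ and $c_f\in(0,1]$, and put $m=\lceil\beta\rceil-1$.

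**Definition 1** (Law class). The class $\mathcal P_\gamma$ consists of the laws with the following properties.

- (Identification.) $Y=AY(1)+(1-A)Y(0)$ and $(Y(0),Y(1))\perp A\mid X$.
- (Density.) $X$ has a density that is at least $c_f$ on $[0,1]^d$.
- (Tail.) $P\{e(X)\le t\}\le Ct^{\gamma-1}$ for $t\in[0,1]$.
- (Outcomes.) $|\mu|\le B$, and $\mathbb E[\exp\{t(Y-\mu(X))\}\mid X,A=1]\le\exp(B^2t^2/2)$ for all real $t$.
- (Smoothness.) The derivatives of $\mu$ of order at most $m$ are bounded by $L$. Those of order $m$ are $(\beta-m)$-Hölder with constant $L$.

### 3.2 Protocols

**Definition 2** (Protocol with $R$ rounds and budget $K$). All parties share a random seed that is independent of the data. In round $j\le R$, the analyst gives each unit $i$ an alphabet of size $K_{ij}\ge1$ and a Markov kernel $W_{ij}(\cdot\mid z)$ into that alphabet. Both are measurable functions of the seed and of all messages from earlier rounds. The units independently send draws from $W_{ij}(\cdot\mid Z_i)$. On every run, $\prod_jK_{ij}\le K$ for each $i$. The estimator $\hat\mu$ is a function of the seed and the messages, with measurable supremum loss.

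An alphabet of size one represents silence, and $K=2$ means one bit per unit. Let

$$\mathcal R_R(n,K)=\inf\ \sup_{P\in\mathcal P_\gamma}\mathbb E_P\|\hat\mu-\mu\|_\infty ,$$

where the infimum is over these protocols and estimators. For $R=\infty$, any finite number of rounds is allowed.

### 3.3 Risk scales

Put $g=\gamma-1$, $D=d+d/g$ and $r_{\gamma,n}=n^{-\beta/(2\beta+D)}$. Let $\Lambda_n=\log^2n$ if $\gamma=2$, and $\Lambda_n=\log n$ otherwise. Define

$$
\tau_R=2d+\frac{2\beta+d/g}{1+g+\cdots+g^{R-1}},\qquad
\psi_\infty=r_{\gamma,n}\vee\Big(\frac{\Lambda_n}{nK}\Big)^{\frac{\beta}{2\beta+2d}},\qquad
\psi_R=\psi_\infty\vee(nK)^{-\beta/\tau_R}.
$$

The sequence $\tau_R$ decreases strictly from $\tau_1=2\beta+D+d$. Its limit is $2d$ if $g\ge1$, and $D+2\beta(1-g)$ if $g<1$. Hence

$$R_*=\min\{R:\ \tau_R\le2\beta+\max(D,2d)\}$$

is finite and at least two, and $\psi_R=\psi_\infty$ for $R\ge R_*$.

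For finite $R$, both halves of the proof use the recursion

$$a=\tau_R-D,\qquad d_1=d,\qquad d_{j+1}=g(d_j-a).\tag{1}$$

Direct calculation gives $a(1+g+\cdots+g^{R-1})=2\beta+g^{R-1}d$. Therefore $a>0$ and $d_R=a-2\beta$.

## 4 Main results

### 4.1 Construction

Let $1/h$ be an integer, and partition $[0,1]^d$ into cubes $Q$ of side $h$ with lower corners $x_Q$. Split each cube into $b^d$ congruent microcells, and let $\mathcal E$ be the set of all microcells. Choose the integer $b=b(d,m)$ so that the following property holds.

> (N) Every nonzero polynomial of degree at most $m$ has constant sign, and magnitude at least half its supremum on $Q$, throughout some microcell of $Q$.

Such a $b$ exists because, on the unit cube, the Lipschitz constant of such a polynomial is at most a fixed multiple of its supremum. Write

$$q_E=P(A=1,X\in E),\qquad q_0=C^{-1/g}\{c_f(h/b)^d/2\}^{1+1/g}\asymp h^D,\qquad u_E=q_E/q_0 .$$

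A *request* consists of a microcell $E$ and a statement about $Z$. Its answer is 1 if $A=1$, $X\in E$ and the statement is true, and 0 otherwise. One $K$-ary message answers $K-1$ requests with distinct microcells, because at most one of the answers is 1.

Consequently, $n'$ units can serve $N'=n'(K-1)$ requests, provided that no microcell has more than $n'$ of them. To do so, list the requests microcell by microcell and deal them to the units cyclically. The requests of any one microcell then go to distinct units. Every round below uses $n'$ fresh units in this way.

**Algorithm 1** (Screening with integer threshold $p$). Start with $\mathcal S_1=\mathcal E$. In round $j$, do nothing if $\mathcal S_j$ is empty, and otherwise proceed as follows.

1. Give each $E\in\mathcal S_j$ exactly $s_j=\min\{n',\lfloor N'/|\mathcal S_j|\rfloor\}$ requests whose statement is always true. Let $c_E$ be the sum of the answers.
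2. If $c_E\ge p$, remove $E$ and record $\hat u_E=c_E/(s_jq_0)$.
3. Let $\mathcal S_{j+1}$ consist of the microcells that remain.

For $X\in Q$, put $z=(X-x_Q)/h$. Let $V$ range over the $J$ variables $Y$ and $z^\alpha$, $|\alpha|\le m$. These include the constant 1. The last round estimates $\theta_{E,V}=\mathbb E[AV1\{X\in E\}]$ by standard random thresholding.

**Algorithm 2** (Estimation with positive weights $w_E$). Put $\bar w=\sum_Ew_E$.

1. Give each pair $(E,V)$ exactly $s_E=\lfloor J^{-1}\min\{n',N'w_E/\bar w\}\rfloor$ requests. For each request, draw an independent threshold $T$ with density $\tfrac12(1+|t|)^{-2}$. The statement is that $T$ lies between $0$ and $V$.
2. Multiply each answer by $2\operatorname{sign}(T)(1+|T|)^21\{|T|\le\log n\}$, and average to obtain $\hat\theta_{E,V}$. Put $\hat V_E=\hat\theta_{E,V}/\hat\theta_{E,1}$. Set undefined averages and ratios to zero.
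3. On each $Q$, output $\hat\mu=\sum_\alpha\hat c_\alpha z^\alpha$, where $\hat c$ is the least-norm minimizer over $|c_\alpha|\le L$ of
$$\max_{E\subset Q}\Big|\hat Y_E-\sum_\alpha c_\alpha\widehat{(z^\alpha)}_E\Big| .$$

The $R$-round protocol takes $n'=\lfloor n/R\rfloor$ and $1/h=\lfloor\psi_R^{-1/\beta}\rfloor$. It runs Algorithm 1 for $R-1$ rounds and then Algorithm 2 with

$$w_E=1\quad(E\in\mathcal S_R),\qquad w_E=p\,\hat u_E^{-\kappa}\quad(E\notin\mathcal S_R),\qquad\kappa=1-3g/p.\tag{2}$$

If $\gamma\ge2$ and $R\ge R_*$, it uses $p=\lceil\log n\rceil$. Otherwise $p$ is a large constant, specified in Appendix C.

### 4.2 Recovery guarantee

**Theorem 1** (Minimax risk for each budget and number of rounds). Fix the parameters of Definition 1, known to the analyst, and fix $R\in\{1,2,\dots\}\cup\{\infty\}$. Uniformly over integers $K\ge2$,

$$\mathcal R_R(n,K)\asymp\psi_R .$$

The protocol of Section 4.1, run with $\min(R,R_*)$ rounds, attains this order. The lower bound already holds for uniform covariates and two-valued treated outcomes.

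**Corollary 1** (Cost of the full-data rate). Under the conditions of Theorem 1:

- (One bit.) $\mathcal R_R(n,2)\asymp r_{\gamma,n}$ if and only if $\gamma<2$ and $d\le2\beta\sum_{i=0}^{R-2}g^{-i}$. For $\gamma<2$, two rounds thus suffice exactly when $d\le2\beta$.
- (Enough rounds.) Let $R\ge R_*$. The number of bits per unit that is necessary and sufficient for the order $r_{\gamma,n}$ is $2\log_2\log n+O(1)$ if $\gamma=2$. It is $\frac{2d-D}{2\beta+D}\log_2n+\log_2\log n+O(1)$ if $\gamma>2$.
- (No interaction.) For $R=1$ and every $\gamma>1$, that number is $\frac{d}{2\beta+D}\log_2n+O(1)$.
- (Round hierarchy.) For bounded $K$ and $R<R_*$, the risk has order $n^{-\beta/\tau_R}$, and one more round lowers it by a power of $n$. For fixed $\beta$ and $\gamma$, $R_*\to\infty$ as $d\to\infty$. At $\gamma=2$, $R_*=1+\lceil d/(2\beta)\rceil$.

### 4.3 Statistical explanation

The three terms correspond to three constraints on the mesh. First, the weakest microcell needs about $h^{-2\beta}$ treated observations. This gives $nh^{2\beta+D}\gtrsim1$.

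Second, the microcell of rank $k$ needs about $h^{-2\beta-D}k^{-1/g}(1+\log k)$ requests, and about $nK$ requests are available. For $g<1$ the sum over ranks converges. For $g\ge1$ it has order $h^{-2\beta-2d}\Lambda_n$.

Third, the ranks are unknown. Suppose that $nK=h^{-D-a}$ and that $h^{-d_j}$ microcells are unresolved. One round detects masses down to $h^{D+a-d_j}$, and the tail allows about $h^{-g(d_j-a)}$ microcells below that level. This is recursion (1). In the last round, any unresolved microcell could be the weakest, so each needs $h^{-2\beta-D}$ requests. The budget covers them when $d_R\le a-2\beta$, which determines $\tau_R$.

## 5 Known designs and unknown overlap

With full data, knowing the propensity does not change the minimax rate, since the source's testing pair shares one design. Under a bit budget, knowing the design removes the whole hierarchy.

**Proposition 1** (Known design). In Theorem 1, suppose that the protocol and the estimator may depend on the joint law of $(X,A)$. Then the minimax risk over $\mathcal P_\gamma$ has order $\psi_\infty$ for every $R\ge1$.

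The source's estimator also adapts to $\gamma$. Below the threshold, one bit per unit retains this property.

**Proposition 2** (Adaptation to overlap). Fix a compact interval $\Gamma\subset(1,2)$ and the other parameters of Definition 1. There is a protocol with $K=2$ and $\lfloor d/\beta\rfloor+2$ rounds, not depending on $\gamma$, such that

$$\sup_{\gamma\in\Gamma}\ \sup_{P\in\mathcal P_\gamma}r_{\gamma,n}^{-1}\,\mathbb E_P\|\hat\mu-\mu\|_\infty\lesssim1 .$$

## 6 Discussion

The source shows that the location of low propensities is irrelevant to the full-data rate. Theorem 1 shows that it becomes relevant once messages are short. Without interaction, the full-data rate requires as many bits as it takes to name a cube at the optimal mesh. For $\gamma<2$, a fixed number of rounds reduces this to one bit.

### 6.1 Limitations and future work

Smoothness is known throughout, and the analyst's broadcasts are not charged to the budget. Proposition 2 covers only $\Gamma\subset(1,2)$ and need not use the fewest possible rounds. The testing designs are piecewise constant, so we make no lower-bound claim for classes of smooth propensities. Unlike the source's proofs, ours have not been machine-checked.

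# Appendices

## A Upper-bound proofs

### A.1 The ordered profile

The first lemma is the argument of CausalSmith [2026, Lemma 3], applied to our microcells.

**Lemma 1** (Ordered masses). For $P\in\mathcal P_\gamma$, the $k$th smallest of the numbers $u_E$ satisfies

$$u_{(k)}\ge k^{1/g}.\tag{3}$$

*Proof.* Consider a set of covariate probability $x>0$. By the tail bound, a part of it with probability at least $x/2$ has propensity above $\{x/(2C)\}^{1/g}$. Its treated mass is therefore at least $C^{-1/g}(x/2)^{1+1/g}$. The union of the $k$ weakest microcells has $x\ge kc_f(h/b)^d$ and treated mass at most $kq_0u_{(k)}$. ∎

### A.2 The estimation round

Define

$$M=nKh^{2\beta+D},\qquad F=\max_E\frac{1+\log u_E}{u_Ew_E}.$$

**Lemma 2** (Risk for given weights). Suppose that $n'\asymp n$, $nh^{2\beta+D}\ge1$, and $h\le n^{-c}$ for a fixed $c>0$. Let $P$ satisfy Definition 1 with the tail condition replaced by (3), for some $q_0\asymp h^D$. For deterministic weights, Algorithm 2 satisfies

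$$\mathbb E\|\hat\mu-\mu\|_\infty\lesssim h^\beta\,\Theta,\qquad\Theta=1+F\bar w/M .$$

The constant is uniform over compact sets of exponents.

*Proof.*

1. *Reduction to moments.* Put $\Delta=\max_{E,V}|\hat\theta_{E,V}-\theta_{E,V}|/q_E$, and suppose that $\Delta\le1/2$. Then each $\hat V_E$ is within $O(\Delta)$ of $\mathbb E[V\mid A=1,X\in E]$.

   The Taylor polynomial of $\mu$ at $x_Q$, written in $z$, has coefficients bounded by $L$ and error $O(h^\beta)$ on $Q$. Since $\mathbb E[Y\mid X,A=1]=\mu(X)$, its objective value is $O(h^\beta+\Delta)$. The same holds for the minimizer. The difference of the two polynomials therefore has treated mean $O(h^\beta+\Delta)$ on every microcell of $Q$. By (N), its supremum on $Q$ has that order.

   The loss is also bounded by a constant on every sample. Hence
   $$\|\hat\mu-\mu\|_\infty\lesssim h^\beta+\min(\Delta,1).$$

2. *One request.* Let $\xi$ be a rescaled answer for $(E,V)$. Integrating over $T$ shows that $\mathbb E\xi$ equals $\theta_{E,V}$ with $V$ clipped at $\pm\log n$. The sub-Gaussian condition gives
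   $$|\mathbb E\xi-\theta_{E,V}|\lesssim q_E/n,\qquad\mathbb E\xi^2\le\mathbb E[A1\{X\in E\}(1+|V|)^3]\lesssim q_E,\qquad|\xi|\lesssim\log^2n .$$

3. *Concentration.* Put $\sigma^2=h^{2\beta}\Theta$. If $\sigma>\log^{-2}n$, then $h^\beta\Theta\ge h^{-\beta}\log^{-4}n\ge1$, and step 1 suffices. Assume that $\sigma\le\log^{-2}n$. Since $u_E\ge1+\log u_E$,
   $$q_E\min\{n',N'w_E/\bar w\}\gtrsim h^{-2\beta}\min\{u_E,\ u_Ew_EM/\bar w\}\ge\sigma^{-2}(1+\log u_E).$$
   The right side diverges, so rounding is harmless and $s_Eq_E\gtrsim\sigma^{-2}(1+\log u_E)$. For $t\ge1$, Bernstein's inequality gives
   $$P\{|\hat\theta_{E,V}-\mathbb E\hat\theta_{E,V}|>t\sigma q_E\}\le2\exp\Big(-\frac{c_1s_Eq_E\sigma^2t^2}{1+t\sigma\log^2n}\Big)\le2\exp(-c_2t)\,u_E^{-c_2t}.$$
   By (3), the sum over $(E,V)$ is $O(\exp(-c_2t))$ once $c_2t\ge2g$. Integrating in $t$ gives $\mathbb E\Delta\lesssim\sigma+1/n\lesssim h^\beta\Theta$. ∎

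### A.3 The screening rounds

Write $\|\cdot\|_\nu$ for the $L^\nu$ norm of a random variable.

**Lemma 3** (Screening bounds). Let $P\in\mathcal P_\gamma$, and let $n'$ and $h$ be as in Lemma 2. Suppose that $\max(2,6g)\le p\le\lceil\log n\rceil$ and $nKh^{\tau_R}\gtrsim p$. Then the weights (2) satisfy

$$\|F\|_2\lesssim1,\qquad\|\bar w\|_2\lesssim M+p\sum_{k\le|\mathcal E|}k^{-1/g+3/p}.$$

*Proof.* Given the past, a count $c_E$ in round $j$ is binomial with mean $\lambda_E=s_jq_0u_E$. If $E$ is removed in that round, then $\hat u_E/u_E=c_E/\lambda_E$. Also $\kappa\in[1/2,1]$.

1. *Survivors of one round.* Put $\rho=p/(s_jq_0)$. By (3), at most $(4\rho)^g$ microcells have $\lambda_E\le4p$.

   Take $\nu$ distinct microcells of $\mathcal S_j$ with $\lambda_E>4p$. Their total count is a sum of independent indicators, since a unit lies in only one microcell. The probability that all of them survive is at most
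   $$2^{\nu p}\,\mathbb E\,2^{-\sum c_E}\le2^{\nu p}\exp\Big(-\tfrac12\sum\lambda_E\Big)\le\prod\exp(-\lambda_E/4).$$
   Moreover,
   $$\sum_E\exp(-\lambda_E/4)\le\int_0^\infty\exp\{-x^{1/g}/(4\rho)\}\,dx\lesssim\rho^g .$$
   These two bounds control the factorial moments of the number of such survivors. For each fixed integer $\nu$, we obtain
   $$\mathbb E\big[\,|\mathcal S_{j+1}|^\nu\mid\text{past}\,\big]\lesssim(1+\rho^g)^\nu .$$

2. *Iteration.* Since $n'/|\mathcal E|\to\infty$, we have $s_j\asymp\min\{n,nK/|\mathcal S_j|\}$. Hence
   $$\rho\lesssim\frac{p}{nh^D}+\frac{p|\mathcal S_j|}{nKh^D}\lesssim1+h^a|\mathcal S_j| .$$
   Induction on $j$, using (1), gives $\||\mathcal S_j|\|_\nu\lesssim1+h^{-d_j}$ for every fixed $\nu$. Since $d_R=\tau_R-D-2\beta$, it follows that $\||\mathcal S_R|\|_2\lesssim M$.

3. *Weights of removed microcells.* A binomial variable $c$ with mean $\lambda$ satisfies
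   $$\mathbb E[(\lambda/c)^21\{c\ge1\}]\le6\lambda^2\,\mathbb E\frac1{(c+1)(c+2)}\le6 .$$
   Summing over the rounds gives $\|w_E1\{E\notin\mathcal S_R\}\|_2\lesssim pu_E^{-\kappa}$. The bound on $\bar w$ now follows from Minkowski's inequality, step 2 and (3).

4. *The factor $F$.* Survivors contribute at most 1 to $F$. For a removed microcell, the inequality $1+\log u\lesssim pu^{g/p}$ gives
   $$\frac{1+\log u_E}{u_Ew_E}\lesssim(\hat u_E/u_E)^\kappa\,u_E^{-2g/p}.\tag{4}$$
   For integers $c\ge p$, we have $c^p\le3^p\,c(c-1)\cdots(c-p+1)$. Thus $\mathbb E[(c/\lambda)^p1\{c\ge p\}]\le3^p$. Bounding the maximum by an $\ell^p$ sum and using (3),
   $$\|F\|_2\le\|F\|_p\lesssim1+\Big\{R(1+3^p)\sum_Eu_E^{-2g}\Big\}^{1/p}\lesssim1 .\qquad∎$$

## B Bounded testing experiments

### B.1 The testing laws and an information budget

Let $1/h$ be an integer, and put $v=h^d$. Take $X$ uniform, $Y(0)=0$, and a positive propensity that is constant on each cube $Q$ of side $h$. Write $q_Q$ for the treated mass of $Q$.

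Fix a smooth function $\phi\ge0$ with maximum 1 and compact support in $(0,1)^d$. For $\vartheta_Q\in\{0,1\}$, put

$$\mu(x)=c_0h^\beta\sum_Q\vartheta_Q\,\phi\{(x-x_Q)/h\}.$$

Given $X$, and independently of $A$, let $Y(1)=\pm B$ with probabilities $\{1\pm\mu(X)/B\}/2$. For a small fixed $c_0>0$, the smoothness condition holds and $\eta=c_0h^\beta/B\le1/2$. The outcome condition follows from Hoeffding's lemma. Only the tail remains to be checked for each design.

For a run of a protocol with messages $\ell_{ij}$, define

$$\Phi_{ij}(z)=\prod_{j'\le j}W_{ij'}(\ell_{ij'}\mid z)\in[0,1],\qquad\Phi_{i0}=1 ,$$

and write $P(\Phi)=\int\Phi\,dP$. Given the seed, the messages through round $j$ have probability $\prod_iP(\Phi_{ij})$. Given the past, the messages of round $j$ are therefore independent, and unit $i$ sends $\ell$ with probability

$$P(\Phi_{ij}^\ell)/P(\Phi_{i,j-1}),\qquad\text{where }\Phi_{ij}^\ell=\Phi_{i,j-1}W_{ij}(\ell\mid\cdot).\tag{5}$$

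Sums over $\ell$ omit messages of probability zero.

For a cube $Q$, let $\pi_1(\Phi)$ and $\pi_0(\Phi)$ be the conditional means of $\Phi(Z)$ given $X\in Q$ and $A=1$ or $A=0$, respectively. Set $\pi_0=0$ if $q_Q=v$. Define

$$\alpha_Q(\Phi)=\frac{q_Q\pi_1(\Phi)^2+(v-q_Q)\pi_0(\Phi)^2}{P(\Phi)^2}.$$

**Lemma 4** (Information budget). For every testing law $P$ and every round $j$,

$$\sum_Q\sum_i\mathbb E_P\,\alpha_Q(\Phi_{ij})\le nK .$$

*Proof.* Since $\pi_0,\pi_1\in[0,1]$, we have $\sum_Q\alpha_Q(\Phi)\le1/P(\Phi)$. By (5), the conditional mean of $1/P(\Phi_{ij})$ given the past is at most $K_{ij}/P(\Phi_{i,j-1})$. Hence $\{P(\Phi_{ij})\prod_{j'\le j}K_{ij'}\}^{-1}$ is a supermartingale starting at 1. It follows that $\mathbb E_P[1/P(\Phi_{ij})]\le K$. ∎

### B.2 Arbitrarily many rounds

**Lemma 5** (One known design). Let $h$ be small. Enumerate the cubes, and give the $k$th cube propensity $(kv)^{1/g}$. The resulting testing laws belong to $\mathcal P_\gamma$. If a protocol with any number of rounds has risk at most $c_0h^\beta/8$ under all of them, then $nh^{2\beta+D}\gtrsim1$ and

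$$nKh^{2\beta+2d}\gtrsim\log^2(1/h)\quad\text{if }g=1,\qquad nKh^{2\beta+2d}\gtrsim\log(1/h)\quad\text{if }g>1 .$$

*Proof.*

1. *The design.* The set $\{e\le t\}$ consists of at most $t^g/v$ cubes, so the tail condition holds. The $k$th cube has treated mass $q_k=h^Dk^{1/g}$.

2. *Available information.* Let $\mathbb P_\vartheta$ be the law of the seed and the messages. Let $\vartheta^k$ be $\vartheta$ with coordinate $k$ flipped. Define $I_k$ as the average of $\mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_{\vartheta^k})$ over uniform $\vartheta$.

   Let $P$ and $P'$ be the single-unit laws for $\vartheta$ and $\vartheta^k$. Their density ratio $dP'/dP$ equals 1 except for treated units in cube $k$. There it is at least $1/2$ and within $2\eta$ of 1.

   Let $\Phi_i$ be the final factor of unit $i$, and put $\varrho_i=P'(\Phi_i)/P(\Phi_i)$. By (5), $\mathbb E_P\varrho_i=1$. Also $\varrho_i\ge1/2$ and $(\varrho_i-1)^2\le4\eta^2q_k\alpha_k(\Phi_i)$. Since $-\log x\le1-x+2(x-1)^2$ for $x\ge1/2$,
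   $$\mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_{\vartheta^k})=-\sum_i\mathbb E_P\log\varrho_i\le8\eta^2q_k\sum_i\mathbb E_P\alpha_k(\Phi_i).$$
   Lemma 4 gives the first bound below. Data processing from the full sample gives the second:
   $$\sum_kI_k/q_k\le8\eta^2nK,\qquad I_1\le8\eta^2nq_1.\tag{6}$$

3. *Required information.* Decode $\hat\vartheta$ by thresholding $\hat\mu$ at a peak of each bump, at height $c_0h^\beta/2$. By Markov's inequality, $\mathbb P_\vartheta(\hat\vartheta=\vartheta)\ge3/4$.

   Let $\epsilon_k$ be the average of $\mathbb P_{\vartheta^k}(\hat\vartheta=\vartheta)$. Equivalently, it is the average of $\mathbb P_\vartheta(\hat\vartheta=\vartheta^k)$, so $\sum_k\epsilon_k\le1/4$. Data processing for the event $\{\hat\vartheta=\vartheta\}$ yields
   $$I_k\ge\tfrac34\log(1/\epsilon_k)-\log2\ge\tfrac14\log(1/\epsilon_k).$$
   In particular, $I_1\gtrsim1$. By Jensen's inequality, the sum of $I_k$ over $2^i\le k<2^{i+1}$ is at least $\tfrac14\,2^i\log2^{i+2}$. Hence
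   $$\sum_kI_k/q_k\gtrsim h^{-D}\sum_{i\ge0:\ 2^{i+1}\le h^{-d}}(i+2)\,2^{i(1-1/g)} .$$
   The right side has order $h^{-2d}\log^2(1/h)$ if $g=1$, and order $h^{-2d}\log(1/h)$ if $g>1$. Comparison with (6) completes the proof. ∎

### B.3 A bounded number of rounds

The next experiment hides one marked cube among several classes of weak cubes. Before round $j$, the marked cube cannot be told apart from a member of class $j$. It therefore receives too little attention in that round to be told apart from a member of class $j+1$.

**Lemma 6** (Nested designs). Let $R<R_*$. There is $c>0$ such that, if $h\le c$ and $\zeta=nKh^{\tau_R}\le c$, then $\mathcal R_R(n,K)\ge c_0h^\beta/4$.

*Proof.*

1. *The designs.* Since $R<R_*$, we have $a>2\beta$ and $a>d(1-1/g)$. In (1),
   $$d_{j+1}-d_j=g^j\{d(1-1/g)-a\}<0,$$
   so $d=d_1>\cdots>d_R>0$. Define
   $$k_1=\Big\lfloor\frac{2^{-g}h^{-d}}{R+1}\Big\rfloor,\qquad k_j=\lceil h^{-d_j}\rceil\ \ (2\le j\le R),\qquad k_{R+1}=1,$$
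   and put $e_j=\{(R+1)k_jv\}^{1/g}$ and $q_j=ve_j$. For small $h$, we have $1/2\ge e_1>\cdots>e_{R+1}$.

   Let $\omega$ be a uniformly random choice of disjoint classes of cubes with sizes $k_1,\dots,k_R$, together with one further cube $Q^*$. Cubes of class $j$ have propensity $e_j$. All other cubes except $Q^*$ have propensity 1.

   For $s\le R+1$, let $P_s=P_{s,\omega}$ give $Q^*$ propensity $e_s$, with $\mu=0$. Let $P_{R+2}$ have the design of $P_{R+1}$ and a single bump on $Q^*$. Under each law, at most $(R+1)k_j$ cubes have propensity at most $e_j$. Their volume is at most $e_j^g$, so all these laws belong to $\mathcal P_\gamma$. For fixed $\omega$, they are mutually absolutely continuous.

   Put $\eta_j=1$ for $j<R$, and $\eta_R=\eta$. Recursion (1) and the identity $d_R=a-2\beta$ give
   $$\eta_j^2\,q_{j+1}\,nK/k_j\lesssim\zeta\qquad(1\le j\le R).\tag{7}$$

2. *Single-unit comparisons.* From now on, $\pi_0$ and $\pi_1$ refer to $Q^*$ with $\mu=0$. They do not depend on the propensity of $Q^*$. For $\Phi\ge0$ and $s\ge j+1$,
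   $$|P_s(\Phi)-P_{j+1}(\Phi)|\le\eta_jq_{j+1}\{\pi_1(\Phi)+\pi_0(\Phi)\}.\tag{8}$$
   Indeed, the treated part of $Q^*$ contributes between $0$ and $2q_{j+1}\pi_1(\Phi)$ to $P_s(\Phi)$, and the untreated masses differ by at most $q_{j+1}$. For $j=R$, only the bump changes, and it alters the treated contribution by a relative amount of at most $\eta$.

   Passing from $P_j$ to $P_{j+1}$ lowers only the treated mass of $Q^*$. Hence
   $$P_{j+1}(\Phi)\ge\frac{q_{j+1}}{q_j}P_j(\Phi),\qquad P_{j+1}(\Phi)\ge P_j(\Phi)-q_j\pi_1(\Phi).\tag{9}$$

3. *Quantities to be tracked.* Let $\mathbb P_s$ be the joint law of $\omega$, the seed and the messages under $P_s$, with expectation $\mathbb E_s$. Let $\mathcal F_j$ be generated by $\omega$, the seed and the first $j$ rounds. Define the $\mathcal F_{j-1}$-measurable objects
   $$T_j=\sum_i\frac{q_{j+1}^2}{P_{j+1}(\Phi_{i,j-1})}\sum_\ell\frac{\pi_1(\Phi^\ell_{ij})^2+\pi_0(\Phi^\ell_{ij})^2}{P_{j+1}(\Phi^\ell_{ij})},$$
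   $$G_j=\{q_j\pi_1(\Phi_{i,j-1})\le P_j(\Phi_{i,j-1})/2\ \text{ for all }i\}.$$
   The event $G_j$ says that no unit has yet been identified as a treated unit in $Q^*$. Put
   $$x_j=\mathbb E_j\min\{1,\eta_j^2T_j\},\qquad y_j=\mathbb P_j(G_j^c),\qquad\delta_j=\max_{s\ge j+1}\mathrm{TV}\big(\mathbb P_s|_{\mathcal F_j},\mathbb P_{j+1}|_{\mathcal F_j}\big).$$
   Initially, $\delta_0=y_1=0$.

4. *The marked cube receives little attention.* On $G_j$, (9) and the inequality $q_j\le v-q_j$ give
   $$T_j\le2q_{j+1}\,\mathbb E_j\Big[\sum_i\alpha_{Q^*}(\Phi_{ij})\ \Big|\ \mathcal F_{j-1}\Big],$$
   where $\alpha$ is computed under $P_j$.

   Under $\mathbb P_j$, the messages depend on $\omega$ only through the propensity function. Given that function, the seed and the messages, $Q^*$ is therefore uniform among the $k_j+1$ cubes with propensity $e_j$. Lemma 4 gives
   $$\mathbb E_j\sum_i\alpha_{Q^*}(\Phi_{ij})\le\frac{nK}{k_j+1}.$$
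   By (7), there is a constant $C_1$ such that
   $$x_j\le y_j+C_1\zeta.\tag{10}$$

5. *Its treated units remain hidden.* Let $j<R$. By (5), the conditional mean of $\sum_i\{q_{j+1}\pi_1(\Phi_{ij})/P_{j+1}(\Phi_{ij})\}^2$ under $\mathbb P_{j+1}$, given $\mathcal F_{j-1}$, is at most $T_j$. Apply Markov's inequality, and then change measure on $\mathcal F_{j-1}$. This gives
   $$y_{j+1}\le\mathbb E_{j+1}\min\{1,4T_j\}\le4(x_j+\delta_{j-1}).\tag{11}$$

6. *The round reveals little.* Let $s\ge j+1$, and condition on $\mathcal F_{j-1}$. Nonzero Euclidean vectors satisfy $\|x/\|x\|-y/\|y\|\|\le2\|x-y\|/\|y\|$. Apply this to the vectors $(P_s(\Phi^\ell_{ij})^{1/2})_\ell$ and $(P_{j+1}(\Phi^\ell_{ij})^{1/2})_\ell$. By (5), the squared Hellinger distance between the two laws of the message of unit $i$ is at most
   $$\frac4{P_{j+1}(\Phi_{i,j-1})}\sum_\ell\frac{\{P_s(\Phi^\ell_{ij})-P_{j+1}(\Phi^\ell_{ij})\}^2}{P_{j+1}(\Phi^\ell_{ij})}.$$
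   By (8), the sum over $i$ is at most $8\eta_j^2T_j$. Squared Hellinger distance is subadditive over products. The two conditional laws of the round are therefore within $\min\{1,(8\eta_j^2T_j)^{1/2}\}$ in total variation.

   Under both $\mathbb P_s$ and $\mathbb P_{j+1}$, the law on $\mathcal F_{j-1}$ is within $\delta_{j-1}$ of the law under $\mathbb P_j$. Replacing each by the latter and using Jensen's inequality gives
   $$\delta_j\le2\delta_{j-1}+\sqrt{8x_j}.\tag{12}$$

7. *Conclusion.* Since $R$ is fixed, (10)–(12) bound $\delta_R$ by a function of $\zeta$ that tends to zero with $\zeta$. Thus $\delta_R\le1/2$ for small $c$.

   For every $\omega$, the responses under $P_{R+1}$ and $P_{R+2}$ are at supremum distance $c_0h^\beta$. The two average risks therefore sum to at least $c_0h^\beta(1-\delta_R)\ge c_0h^\beta/2$. ∎

## C Proofs of the main results

**Proof of Theorem 1.**

1. *Upper bound.* It suffices to treat finite $R$, since $\psi_{R_*}=\psi_\infty$. The mesh is at most a fixed negative power of $n$, and it satisfies
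   $$h^\beta\asymp\psi_R,\qquad nh^{2\beta+D}\ge1,\qquad nKh^{2\beta+2d}\ge\Lambda_n,\qquad nKh^{\tau_R}\ge1 .$$
   We choose $p\ge\max(2,6g)$ so that
   $$nKh^{\tau_R}\gtrsim p,\qquad\Sigma:=p\sum_{k\le|\mathcal E|}k^{-1/g+3/p}\lesssim M.\tag{13}$$

   - If $g<1$, take a constant $p$ with $1/g-3/p>1$. Then $\Sigma\lesssim1\le M$.
   - If $g\ge1$ and $R<R_*$, take a constant $p$ with $3d/p<\tau_R-2\beta-2d$. Then $\Sigma\lesssim h^{D-2d-3d/p}\le h^{2\beta+D-\tau_R}\le M$.
   - If $g\ge1$ and $R\ge R_*$, take $p=\lceil\log n\rceil$. Here $\tau_R\le2\beta+2d$, so $nKh^{\tau_R}\ge\Lambda_n\gtrsim p$. Since $|\mathcal E|\le n$, the factors $k^{3/p}$ are bounded. Hence $\Sigma\lesssim\Lambda_nh^{D-2d}\le M$.

   The last round uses fresh units, so Lemma 2 applies conditionally on the screening. The Cauchy–Schwarz inequality, Lemma 3 and (13) give
   $$\mathbb E\|\hat\mu-\mu\|_\infty\lesssim h^\beta\big(1+\|F\|_2\|\bar w\|_2/M\big)\lesssim\psi_R .$$

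2. *Lower bound.* We treat the terms of $\psi_R$ separately. For a term $\psi$, take $1/h=\lceil c^{-1}\psi^{-1/\beta}\rceil$, where $c>0$ is a small constant.

   For the first term, $nh^{2\beta+D}\le c^{2\beta+D}$. Lemma 5 then forces a risk above $c_0h^\beta/8$.

   The second term is dominated by the first if $g<1$. If $g\ge1$, then $nKh^{2\beta+2d}\le c^{2\beta+2d}\Lambda_n$. Also $\log(1/h)\gtrsim\log n$, with a constant that does not depend on $c\le1$. Lemma 5 applies again.

   The third term is absent or dominated if $R\ge R_*$. If $R<R_*$, then $nKh^{\tau_R}\le c^{\tau_R}$, and Lemma 6 applies. ∎

**Proof of Corollary 1.** By Theorem 1, the risk has order $r_{\gamma,n}$ exactly when

$$K\gtrsim\Lambda_n\,n^{(2d-D)/(2\beta+D)}\qquad\text{and, for finite }R,\qquad K\gtrsim n^{\tau_R/(2\beta+D)-1}.$$

For $K=2$, these conditions mean $\gamma<2$ and $a\le2\beta$. By the identity after (1), $a\le2\beta$ is equivalent to $d\le2\beta\sum_{i=0}^{R-2}g^{-i}$. The bit counts follow by taking logarithms.

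The hierarchy follows because $\tau_R$ decreases strictly. For $g\ge1$, the condition $R\ge R_*$ reads $1+g+\cdots+g^{R-1}\ge1+d/(2\beta g)$. For $g<1$, it is the inequality on $d$ above. These two conditions give the claims about $R_*$. ∎

**Proof of Proposition 1.** The laws in Lemma 5 share one design, so the lower bound $\psi_\infty$ persists. For the upper bound, take $h$ and $p$ as for $R=R_*$. Run only Algorithm 2, with the known weights $w_E=pu_E^{-\kappa}$. Then $F\lesssim1$ by (4) with $\hat u_E=u_E$, and $\bar w\lesssim M$ by (3) and (13). Lemma 2 gives the bound. ∎

**Proof of Proposition 2.**

1. *Candidates.* Take a grid in $\Gamma$ that contains its left endpoint, has spacing at most $1/\log n$, and has $O(\log n)$ points. Each candidate $\gamma'$ has its own $g'=\gamma'-1$, mesh $1/h=\lfloor r_{\gamma',n}^{-1/\beta}\rfloor$, microcells and $q_0$.

   Use half of the units to run Algorithm 1 for all candidates in parallel. Take $\lfloor d/\beta\rfloor+1$ rounds, $p=\lceil\log^2n\rceil$, and $n'\asymp n/\log n$ units per candidate and round. Accept a candidate if all its microcells are removed and the ordered estimates satisfy $\hat u_{(k)}\ge k^{1/g'}/2$ for every $k$.

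2. *Counts.* By Chernoff's inequality and a union bound, with probability $1-O(1/n)$ every count satisfies $|c_E-\lambda_E|\le\max(\lambda_E,p/2)/2$. On this event, removed microcells have $\hat u_E/u_E\in[1/2,2]$, and survivors have $\lambda_E<2p$. Every accepted candidate thus satisfies (3) with $q_0/4$ in place of $q_0$.

3. *Acceptance.* Let $\gamma'$ be the largest grid point not exceeding $\gamma$. Then $P\in\mathcal P_{\gamma'}$ and $r_{\gamma',n}\asymp r_{\gamma,n}$. On the event of step 2, the survivors for this candidate satisfy
   $$u_E<2p/(s_jq_0)\lesssim|\mathcal S_j|h^{2\beta}\log^3n .$$
   By Lemma 1, $|\mathcal S_{j+1}|\le(h^\beta|\mathcal S_j|)^{g'}$ for large $n$. The left side is an integer and $g'<1$, so $|\mathcal S_{j+1}|\le h^\beta|\mathcal S_j|$. No microcell survives all the rounds, and $\gamma'$ is accepted.

4. *Estimation.* Fix $\kappa$ with $\max\Gamma-1<\kappa<1$. Use the remaining units to run Algorithm 2 for the largest accepted candidate $\hat\gamma$, with $w_E=\hat u_E^{-\kappa}$. Output zero if no candidate is accepted.

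   On the event of step 2, $F\lesssim1$ and $\bar w\lesssim1$. Lemma 2 then bounds the conditional risk by a constant times $r_{\hat\gamma,n}\le r_{\gamma',n}\lesssim r_{\gamma,n}$. The loss is bounded, so the complementary event contributes $O(1/n)$. ∎

## References

J. Acharya, C. Canonne, Z. Sun and H. Tyagi. The role of interactivity in structured estimation. *COLT*, 2022.

J. Acharya, C. Canonne, Z. Sun and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023.

L. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 2020.

C. Butucea, A. Rohde and L. Steinberger. Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *Annals of Statistics*, 2023.

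CausalSmith research pipeline. Manuscript on minimax recovery of the treated causal response under a global propensity-tail restriction, 2026.

W.-N. Chen, P. Kairouz and A. Özgür. Pointwise bounds for distribution estimation under communication constraints. *NeurIPS*, 2021.

J. Dorn. How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273, 2026 version.

U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

J. Haupt, R. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory*, 2011.

I. Lau and J. Scarlett. Non-adaptive 1-bit mean estimation: minimax rates and the sample-interval tradeoff. arXiv:2609.08564, 2026.

V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

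B. Szabó and H. van Zanten. Adaptive distributed methods under communication constraints. *Annals of Statistics*, 2020.

D. Yuan, T. Guo and Z. Huang. Distributed nonparametric estimation: from sparse to dense samples per terminal. *ICML*, 2025.

Y. Zhu and J. Lafferty. Distributed nonparametric regression under communication constraints. *ICML*, 2018.
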